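# Pure Exploration under Silent Mediators: The Gap Exponent of Almost Every Set of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In best-arm identification under mediators' feedback, a learner reaches $K$ arms only through $E$ mediators. Each mediator draws an arm from a fixed policy and reports the arm together with its reward. We ask what the report of the arm is worth when the mediators are given to the learner, who cannot design them. Without the report, every observation comes from a finite mixture, and for $E<K$ the mixture means no longer determine the best arm. Let $\Delta$ be the optimality gap and $m$ the number of near-optimal arms. Set $r=1$ if $m\le E$, and $r=\lceil(2m-1)/E\rceil$ otherwise. For almost every set of known policies, we show that one strategy, which does not know $m$, identifies the best arm at risk $\delta$ with $O(\Delta^{-2r}\log(1/\delta))$ queries as $\delta\to0$. The exponent is optimal for all $K$, $E$ and $m$. It is necessary for almost every set of policies when $r$ is odd, and on a nonempty open set when $r$ is even. The main tool is a sharp inverse moment inequality for several mixtures with shared components, which holds however the components collide.

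## 1. Introduction

In fixed-confidence best-arm identification (BAI), a learner samples reward distributions until it can name the one with the largest mean (Even-Dar et al., 2002). Poiani, Metelli and Restelli (2023) studied this task when the arms are pulled by *mediators*, each following its own stochastic policy. Their protocol has every mediator disclose the arm it pulled. In their motivating applications, this disclosure may be unavailable.

- **Off-policy learning.** A log may record which deployed policy served a request, and with what outcome, but not which action the policy drew.
- **Human feedback.** A practitioner may publish how often they use each treatment and report patient outcomes, while keeping individual prescriptions confidential.

We call such mediators *silent*. In both examples the policies were fixed by someone else, and typically there are fewer policies than actions. This leads to our question: *how many queries does identification take for a typical set of silent mediators?*

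Two extremes are understood. With an invertible policy matrix, the means can be unmixed linearly and the cost scales as $\Delta^{-2}$ (Karakas et al., 2026). For a single mixture of $K$ components, resolving the components to accuracy $\Delta$ takes $\Delta^{-(4K-2)}$ samples (Heinrich and Kahn, 2018; Wu and Yang, 2020). We determine the exponent between these extremes. It depends on the number of arms that compete for the top position, and $E$ typical mediators divide the single-mixture exponent by about $E$. Related work is discussed in Appendix A, and all proofs are in Appendix C.

## 2. Preliminaries and Backgrounds

### 2.1 Best-Arm Identification under Mediators' Feedback

Rewards belong to a one-parameter exponential family. The member $\nu_\theta$ with mean $\theta$ has density $f_\theta(u)=\exp(\eta(\theta)u-b(\theta))$ with respect to a measure $\varrho$. Means lie in a compact interval $I=[\alpha,\beta]$ inside the open range of means. We write $\mathcal M$ for the set of $\mu\in I^K$ with a unique best arm $a^*(\mu)$, and $\Delta(\mu)$ for the difference between the two largest means.

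The policies form a row-stochastic $E\times K$ matrix $\pi$ with entries $\pi_e(a)$. Its columns indexed by $S\subseteq[K]$ form $\pi_S$. At time $t$ the learner selects a mediator $E_t$, which draws $A_t\sim\pi_{E_t}$ and obtains $X_t\sim\nu_{\mu_{A_t}}$. A strategy is *$\delta$-correct* if, on every $\mu\in\mathcal M$, its stopping time $\tau_\delta$ is almost surely finite and it recommends $a^*(\mu)$ with probability at least $1-\delta$. We take $\delta<1/2$ and write $\mathrm{kl}$ for the binary relative entropy.

### 2.2 Best-Arm Identification under Silent Mediators

The learner now knows $\pi$ and observes $X_t$, but not $A_t$. A query to mediator $e$ returns a draw from
$$P_e^\mu=\sum_{a=1}^K\pi_e(a)\,\nu_{\mu_a},$$
whose distribution function we denote by $F_e^\mu$.

**Assumption 1.** *The support of $\varrho$ is infinite.*

This covers Gaussian rewards with known variance, Poisson rewards and exponential rewards. Appendix B explains why Bernoulli rewards must be excluded.

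Fix $\gamma\in(0,\beta-\alpha)$. An arm is a *contender* if its mean exceeds $\max_a\mu_a-\gamma$. For $2\le m\le K$, let $\mathcal M_m\subseteq\mathcal M$ contain the models with at most $m$ contenders, so that $\mathcal M_K=\mathcal M$. The *gap exponent* $\kappa_m(\pi)$ is the infimum of those $\kappa$ for which some $\delta$-correct strategies and some constant $C$ satisfy
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le C\,\Delta(\mu)^{-\kappa}\qquad\text{for all }\mu\in\mathcal M_m .$$
Our results are expressed through
$$r_m=\begin{cases}1,&m\le E,\\[2pt] \left\lceil\dfrac{2m-1}{E}\right\rceil=\left\lfloor\dfrac{2m-2}{E}\right\rfloor+1,&m>E.\end{cases}$$

"Almost every $\pi$" refers to Lebesgue measure on the row-stochastic matrices. Constants $c,C>0$ may depend on $\pi$, $I$, $\gamma$ and the reward family, but never on $\mu$ or $\delta$.

## 3. On the Statistical Complexity

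Call $\pi$ *$(m,r)$-hard* if there is $c>0$ with the following property. For every sufficiently small $\Delta$, some $\mu\in\mathcal M_m$ with gap $\Delta$ satisfies
$$\mathbb E_\mu[\tau_\delta]\ge c\,\Delta^{-2r}\,\mathrm{kl}(\delta,1-\delta)$$
for every $\delta$ and every $\delta$-correct strategy. This implies $\kappa_m(\pi)\ge2r$.

**Theorem 1.** *Let $2\le m\le K$.*

1. *Almost every $\pi$ is $(m,r)$-hard, where $r$ is the largest odd integer not exceeding $r_m$.*
2. *If $r_m$ is even, every $\pi$ in some nonempty open set is $(m,r_m)$-hard.*

Both parts exhibit two models with different best arms whose mixing measures share their low moments for all mediators at once. A count suggests how many moments can be shared. Two configurations of $m$ means have $2m-2$ parameters up to shift and scale, and sharing $\ell$ moments imposes $E\ell$ equations. One therefore expects $\ell=r_m-1$.

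The count does not guarantee real solutions. For even $\ell$, a short application of the Borsuk–Ulam theorem provides them. For odd $\ell$ they can fail to exist (Proposition 5), and part 2 rests on an explicit nondegenerate solution.

### 3.1 Comparison with Reported Actions

Suppose that actions are reported and every arm is reachable. Uniform querying then pulls each arm at a positive rate, so the characteristic time of Poiani et al. (2023) is $O(\Delta^{-2})$ for any number of mediators. The policies affect only the constant.

Under silence they affect the exponent. By Theorem 1, it is at least $6$ for almost every $\pi$ as soon as the contenders outnumber the mediators. The next section shows that this threshold is exact: for $m\le E$ the exponent remains $2$, however large $K$ is.

## 4. A Strategy for Silent Mediators

The strategy works in phases $i=1,2,\dots$ and uses neither $m$ nor $\gamma$.

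**Sampling rule.** By the end of phase $i$, each mediator has been queried $2^i$ times in total. Let $\hat F_{e,i}$ be the empirical distribution function of the rewards from mediator $e$.

**Stopping rule.** Define
$$\mathcal C_i=\Big\{\lambda\in I^K:\ \max_e\|\hat F_{e,i}-F_e^\lambda\|_\infty\le\epsilon_i\Big\},\qquad \epsilon_i=\sqrt{2^{-i-1}\log(4Ei^2/\delta)}.$$
Stop after the first phase in which some arm is optimal for every $\lambda\in\mathcal C_i$. This holds vacuously if $\mathcal C_i$ is empty.

**Recommendation.** Return such an arm.

### 4.1 Theoretical Results

The analysis rests on the following inequality, which is our main technical result.

**Theorem 2.** *For almost every $\pi$ there is $c>0$ such that, for all nonempty $S\subseteq[K]$ and all $\mu,\lambda\in I^K$,*
$$\max_{e\in[E]}\ \max_{1\le j\le r_{|S|}}\Big|\sum_{a\in S}\pi_e(a)\big(\mu_a^j-\lambda_a^j\big)\Big|\ \ge\ c\,\max_{a\in S}|\mu_a-\lambda_a|^{\,r_{|S|}} .$$

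The count of Section 3 does not prove this, for two reasons. The same $E$ rows are reused for every moment, so the equations are dependent at special configurations. Moreover, the inequality must survive when the means collide at several different scales. We handle both difficulties with one inequality on transcendence degrees, which passes from clusters of means to their union.

By the Tarski–Seidenberg theorem, the set of matrices for which Theorem 2 fails is semialgebraic. Being null, it lies in an algebraic hypersurface. Theorem 2, and hence the next theorem, therefore holds on an open dense set.

**Theorem 3.** *Let $\pi$ satisfy the conclusion of Theorem 2. The strategy above is $\delta$-correct, and for every $m$ and every $\mu\in\mathcal M_m$,*
$$\mathbb E_\mu[\tau_\delta]\le C\,\Delta(\mu)^{-2r_m}\Big(\log\frac1\delta+\log\log\Big(3+\frac1{\Delta(\mu)}\Big)\Big).$$

Theorems 1 and 3 together give the following.

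**Corollary 4.** *For all $E\ge1$ and $2\le m\le K$,*
$$\operatorname*{ess\,sup}_{\pi}\ \kappa_m(\pi)=2r_m .$$
*If $r_m$ is odd, then $\kappa_m(\pi)=2r_m$ for almost every $\pi$. If $r_m$ is even, then $2r_m-2\le\kappa_m(\pi)\le2r_m$ for almost every $\pi$.*

For example, with ten contenders:

| $E$ | 1 | 2 | 3 | 4 | 5–6 | 7–9 | $\ge10$ |
|---|---|---|---|---|---|---|---|
| $2r_{10}$ | 38 | 20 | 14 | 10 | 8 | 6 | 2 |

The distinction between odd and even $r_m$ cannot be removed.

**Proposition 5.** *For $K=m=4$ and $E=2$, each of the values $\kappa_4(\pi)=6$ and $\kappa_4(\pi)=8$ occurs on a set of positive measure.*

When $r_m$ is even, we do not classify which matrices have the larger exponent. Our constants are not explicit, and we make no claim that the stopping rule is computationally efficient.

## Appendix A: Related Works

**Mediators' feedback.** Poiani et al. (2023) and, concurrently, Reddy et al. (2023) adapt Track-and-Stop (Garivier and Kaufmann, 2016) to indirect sampling. Abouei et al. (2026) seek the best mediator instead of the best arm. In all three works the pulled arm is observed.

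**Unobserved actions.** The closest bandit model is the first setting of Karakas et al. (2026), in which commands cross a noisy channel and the executed arm is hidden. They work with the mixed means and obtain a guarantee when the channel matrix is square and invertible. We use the shape of the mixtures, which is what makes $E<K$ possible.

**Finite mixtures.** Heinrich and Kahn (2018) and Wu and Yang (2020) establish the rate $N^{-1/(4K-2)}$ for $N$ draws from one mixture. We borrow the Kolmogorov distance and the decomposition into nested clusters from the former, and polynomial interpolation of test functions from the latter. Their method already gives the inequality of Theorem 2 for $E=1$. Single mixtures with known weights are studied by Manole and Ho (2020), for two components, and by Yu and Liu (2026), who label atoms through subset sums of the weights. Mixtures with varying concentrations (Maiboroda and Sugakova, 2012) involve many weight vectors but require full column rank. We know of no earlier rate for almost every weight matrix with $1<E<K$.

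**Other related works.** Counts of the form "twice the dimension" govern generic injectivity in phase retrieval (Balan et al., 2006) and in multiset embeddings (Amir et al., 2023), where each measurement has its own generic parameters. Our use of the Borsuk–Ulam theorem is in the spirit of Hobby and Rice (1965). The two estimates in Lemma 9 adapt the proofs of the theorems of Clifford and Martens on special divisors (Arbarello et al., 1985). We prove them directly.

## Appendix B: Further Analysis on the Statistical Complexity

**On the assumptions.** A mixture of Bernoulli laws is determined by its mean. If $\pi h=0$ with $h\ne0$, then $h$ is nonconstant. For small $s$ and a suitable $\mu$ close to a constant vector, the models $\mu\pm sh$ then have different best arms and identical observations. Bernoulli rewards thus require $E\ge K$.

Knowledge of $\pi$ is also necessary, because permuting the arms together with the columns of $\pi$ leaves every $P_e^\mu$ unchanged. By contrast, with reported actions, Poiani et al. (2023) show that not knowing $\pi$ is asymptotically free.

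**On exceptional policies.** If two columns of $\pi$ coincide, exchanging the two means is undetectable, so reachability of all arms is not enough. Suppose instead that $m$ arms are reached by only one mediator, with generic weights. The proof of Theorem 1(1), applied to that row, gives $\kappa_m\ge4m-2$ for any $E$. The division by $E$ in Theorem 3 therefore depends on the overlap between policies.

**Estimation.** Given $N$ draws from each mediator, let $\hat\mu$ minimize $\max_e\|\hat F_e-F^\lambda_e\|_\infty$ over $\lambda\in I^K$. Theorem 2, Lemma 8 and inequality (5) below give
$$\sup_\mu\mathbb E_\mu\|\hat\mu-\mu\|_\infty=O\big(N^{-1/(2r_K)}\big)$$
for almost every $\pi$. Le Cam's two-point bound, applied to the pairs of Lemma 6 with $s=N^{-1/(2r_K)}$, shows that this rate is minimax wherever Theorem 1 gives $(K,r_K)$-hardness.

## Appendix C: Proofs and Derivations

### Notation

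Let $U$ be a real $E\times n$ matrix, $n\le K$, with columns $U_a$. For $x,y\in\mathbb R^n$ and a smooth function $f$ of the variable $\theta$, put
$$\sigma^U_{x,y}(f)=\sum_aU_a\big(f(x_a)-f(y_a)\big)\in\mathbb R^E .$$
We drop indices when they are clear. For any such functional, let $\|\sigma\|=\max_{0\le j<2K}|\sigma(\theta^j)|$. The *order* of $\sigma$ is the least $o$ with $\sigma(\theta^o)\neq0$, and $\sigma(\theta^o)$ is its *leading vector*. An affine change of variable preserves both the order and the line spanned by the leading vector.

We write $\operatorname{td}(\xi\mid\zeta)$ for the transcendence degree of $\mathbb Q(\xi,\zeta)$ over $\mathbb Q(\zeta)$. We use two standard facts. First, $\operatorname{td}(\xi\mid\zeta)\le\operatorname{td}(\zeta'\mid\zeta)+\operatorname{td}(\xi\mid\zeta')$. Second, if the entries of $U$ satisfy $k$ independent linear equations over $\mathbb Q(\zeta)$, then $\operatorname{td}(U\mid\zeta)\le En-k$.

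Call $U$ *generic* if its entries are algebraically independent over $\mathbb Q$. For almost every $\pi$, the entries of the first $K-1$ columns are algebraically independent. Multiplying the rows by further independent positive numbers then gives a generic matrix. Row scaling affects only constants, so we may treat $\pi$ and its column submatrices as generic.

A generic $U$ has full rank and annihilates no nonzero vector in $\{-1,0,1\}^n$. If $x_a\neq y_a$, the mass of $\sigma_{x,y}$ at $x_a$ is $U$ times such a vector. Hence
$$\sigma_{x,y}\ne0\quad\text{whenever }x\ne y.\tag{1}$$

### Statistical Complexity

**Lemma 6.** *Let $2\le|S|\le m$ and let $x,y\in\mathbb R^S$ satisfy $\sigma^{\pi_S}_{x,y}(\theta^j)=0$ for all $j<r$. Suppose that $x$ has a unique maximizer, which is not a maximizer of $y$. Then $\pi$ is $(m,r)$-hard.*

*Proof.* Fix $z\in(\alpha+\gamma,\beta)$. For small $s>0$, put $\mu_S=z+sx$ and $\lambda_S=z+sy$, and set all other means to $\alpha$. Raise one largest coordinate of $\lambda$ by $s^r$. Then $\mu\in\mathcal M_m$, its gap is a constant multiple of $s$, and $\lambda\in\mathcal M$ has a different best arm.

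Fix $\xi>0$. For $\theta$ close enough to $z$, all $u$ and all $j\le r$,
$$f_\theta(u)\ge\tfrac12e^{-\xi|u|}f_z(u),\qquad|\partial_\theta^jf_\theta(u)|\le C(1+|u|)^re^{\xi|u|}f_z(u).$$
If mediator $e$ gives no mass to $S$, then $P_e^\mu=P_e^\lambda$. Otherwise the density of $P_e^\lambda$ is at least $ce^{-\xi|u|}f_z(u)$. In the Taylor expansion at $z$, the shared moments cancel, so the two densities differ by at most $Cs^r(1+|u|)^re^{\xi|u|}f_z(u)$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(P_e^\mu,P_e^\lambda)\le Cs^{2r}\int(1+|u|)^{2r}e^{3\xi|u|}\,d\nu_z(u).$$
The integral is finite for small $\xi$.

Now regard the mediators as the arms of a bandit, and let $N_e$ count the queries to mediator $e$. Lemma 1 of Kaufmann et al. (2016) states that
$$\sum_e\mathbb E_\mu[N_e(\tau_\delta)]\,\mathrm{KL}(P_e^\mu,P_e^\lambda)\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)\big)$$
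for every event $\mathcal E$ determined at time $\tau_\delta$. Take $\mathcal E$ to be the event that $a^*(\mu)$ is recommended. The right side is then at least $\mathrm{kl}(\delta,1-\delta)$. ∎

*Proof of Theorem 1(1).* If $m\le E$, apply Lemma 6 with $r=1$, $x=(1,0)$ and $y=(0,1)$.

Otherwise let $k=\lfloor(m-1)/E\rfloor\ge1$, so that $2k+1$ is the largest odd integer not exceeding $r_m$. Let $U$ consist of $n=Ek+1\le m$ columns of $\pi$. With powers taken coordinatewise, the map
$$x\mapsto(Ux,\,Ux^3,\dots,Ux^{2k-1})$$
is continuous and odd from the unit sphere of $\mathbb R^{Ek+1}$ to $\mathbb R^{Ek}$. By the Borsuk–Ulam theorem it has a zero $x$. Then $\sigma_{x,-x}(\theta^j)=0$ for all $j\le2k$.

It remains to exclude ties. Let $b_1,\dots,b_N$ be the distinct nonzero values of the $|x_a|$. For odd $j$ we have $x^j=\sum_lb_l^js_l$, where the $s_l\in\{-1,0,1\}^n$ are nonzero and have disjoint supports. By Vandermonde's determinant, the vectors $x,x^3,\dots,x^{2k-1}$ have rank $\min(N,k)$.

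If $N\le k$, they span $s_1$, so $Us_1=0$, which is impossible. Therefore $U$ satisfies $Ek$ independent linear equations over $\mathbb Q(b_2/b_1,\dots,b_N/b_1)$. Genericity forces $N-1\ge Ek$, that is, $N=n$. The coordinates of $x$ are thus distinct, and Lemma 6 applies with $y=-x$. ∎

*Proof of Theorem 1(2).* If $r_m$ is even, then $E\ge2$ and $\ell=r_m-1\ge3$. Put $n=\lceil E\ell/2\rceil+1\le m$. We construct a zero of
$$\Phi(U,x,y)=\big(\sigma^U_{x,y}(\theta^j)\big)_{1\le j\le\ell}$$
at which the derivative in $(x,y)$ is surjective.

*Construction.* Take $z_1<\dots<z_\ell$ and let $p(\theta)=\prod_i(\theta-z_i)$. Choose $\xi$ slightly above $z_\ell$ and $\xi'<z_2$ near $z_1$, with $p(\xi)=p(\xi')>0$. Let $L_i$ be the Lagrange polynomials of the $z_i$, and put
$$b_i=L_i(\xi)-L_i(\xi')=\frac{p(\xi)}{p'(z_i)}\Big(\frac1{\xi-z_i}-\frac1{\xi'-z_i}\Big)\ne0 .$$
Note that $\sum_ib_i=0$. We use three kinds of arms, $n$ in total.

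- Arm $0$ has $(x_0,y_0)=(\xi,\xi')$ and column $(1,0,\dots,0)$.
- There are $\lceil(E-2)\ell/2\rceil$ *extra* arms. Their pairs $(x_a,y_a)$ are read off two entries at a time from the periodic list $z_1,\dots,z_\ell,z_1,\dots$, so each $z_i$ is an endpoint of at least $E-2$ of them. Their columns are $(0,0,1,t_a,\dots,t_a^{E-3})$, with distinct $t_a$.
- The *cycle* arms $i=1,\dots,\ell$ have $(x_i,y_i)=(z_i,z_{i+1})$, with indices modulo $\ell$. In row 1 their entries satisfy $U_{1,i}-U_{1,i-1}=-b_i$. In row 2 their entries equal $1$. In each remaining row, their entries cancel the measure created by the extra arms. This is possible because the cycle generates every measure of total mass zero on the $z_i$.

All rows of $\sigma_{x,y}$ except the first vanish. The first is $f\mapsto f(\xi)-f(\xi')-\sum_ib_if(z_i)$. It annihilates polynomials of degree below $\ell$, by Lagrange interpolation, and it annihilates $p$. Hence $\Phi=0$.

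*Surjectivity.* A covector that annihilates the derivative in $(x,y)$ corresponds to a vector polynomial $Q=(Q_1,\dots,Q_E)$ of degree below $\ell$ with
$$U_a\cdot Q(x_a)=U_a\cdot Q(y_a)=0\quad\text{for all }a.$$
At $z_i$, the extra arms force $Q_3(z_i)=\dots=Q_E(z_i)=0$. The two cycle arms at $z_i$ then force $Q_1(z_i)=Q_2(z_i)=0$, because $b_i\ne0$. So $Q$ has $\ell$ zeros and vanishes.

*Positivity.* All columns are nonzero, so some $w\in\mathbb R^E$ has $w\cdot U_a\ne0$ for every $a$. Wherever this product is negative, negate $U_a$ and exchange $x_a$ with $y_a$. Then multiply $U$ on the left by an invertible matrix whose rows are close to $w$. These operations preserve $\Phi=0$ and surjectivity, and they make $U$ positive. After its rows are rescaled, $U$ forms the first $n$ columns of a stochastic matrix $\pi^0$.

Exchanging the vectors $x$ and $y$ if necessary, we have $x_0=\xi$. Arm $0$ is then the unique maximizer of $x$, while $y_0=\xi'<z_2\le y_2$. By the implicit function theorem, every $\pi$ near $\pi^0$ has a solution of $\Phi=0$ near $(x,y)$, and these strict inequalities persist. Lemma 6 applies with $r=\ell+1$. ∎

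### Helper Lemmas

A *limit of $U$* is a nonzero functional $\sigma$ such that
$$\sigma(f)=\lim_ic_i\,\sigma^U_{x^i,y^i}(f)\quad\text{for all smooth }f,$$
where $c_i>0$ and $(x^i,y^i)\to(x,y)$. We call $(x,y)$ its *base point*. A limit of a column submatrix of $U$ is also a limit of $U$.

**Lemma 7.** *Let all coordinates range over a fixed compact interval $J$.*

1. *$|\sigma_{x,y}(f)|\le C\|\sigma_{x,y}\|\max_{j<2K}\sup_J|f^{(j)}|$.*
2. *For any nonzero $\sigma_i=\sigma_{x^i,y^i}$, a subsequence of $\sigma_i/\|\sigma_i\|$ converges to a limit of $U$. Every limit has order at most $2n-1$ and is a finite combination of derivatives evaluated at the coordinates of its base point.*
3. *Suppose that an interval of length $\zeta$ separates the points $x_a,y_a$ with $a\in S$ from all the others. Then $\|\sigma^{U_S}_{x_S,y_S}\|\le C_\zeta\|\sigma^U_{x,y}\|$.*

*Proof.* List the coordinates of $x$ and $y$ as $z_1,\dots,z_{2n}$. Newton's interpolation formula gives
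$$\sigma_{x,y}(f)=\sum_{k=1}^{2n}f[z_1,\dots,z_k]\ \sigma_{x,y}\Big(\prod_{l<k}(\theta-z_l)\Big).$$
The divided differences are bounded by the derivatives of $f$, which proves part 1. They are also continuous in the nodes, including at repeated nodes. The formula therefore passes to the limit whenever the nodes and the first $2K$ moments converge, which proves part 2. For part 3, apply part 1 to $\chi\theta^j$, where $\chi$ is a smooth cutoff that passes from $0$ to $1$ within the separating interval. ∎

**Lemma 8.** *For all $\mu,\lambda\in I^K$, we have $\max_e\|F_e^\mu-F_e^\lambda\|_\infty\ge c\,\|\sigma^\pi_{\mu,\lambda}\|$.*

*Proof.* Suppose not. Lemma 7(2) then yields a limit $\sigma$ that annihilates $\theta\mapsto\nu_\theta((-\infty,u])$ for every $u$. Differentiating under the integral sign shows that $\sigma(\theta\mapsto f_\theta(u))=0$ for $\varrho$-almost every $u$. By Assumption 1, this holds on an infinite set.

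Since $\eta'>0$, the derivative $\partial_\theta^jf_\theta(u)$ equals $f_\theta(u)$ times a polynomial in $u$ of degree exactly $j$. A nonzero coordinate of $\sigma$ therefore produces a function $\sum_kR_k(u)e^{\eta(z_k)u}$, with distinct exponents and polynomials $R_k$ that are not all zero. Such a function has finitely many real zeros, a contradiction. ∎

### The Moment Inequality

Throughout this subsection, $U$ is generic with $n$ columns. For a nonzero $v\in\mathbb R^E$, let $\bar v$ be $v$ divided by its first nonzero coordinate, and put
$$\Gamma(U,v)=En-\operatorname{td}(U\mid\bar v).$$
This measures how much the direction of $v$ reveals about $U$. Since $\bar v$ has transcendence degree at most $E-1$, we have $0\le\Gamma\le E-1$. Call a pair $(j,v)$ *admissible* for $U$ if
$$\Gamma(U,v)\ge Ej-2n+1.$$
The bounds on $\Gamma$ have two consequences:
$$Ej\le2n-1\ \Longrightarrow\ (j,v)\text{ is admissible}\ \Longrightarrow\ E(j-1)\le2n-2.\tag{2}$$

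**Lemma 9.** *If $x\ne y$, the order $o$ and leading vector $v$ of $\sigma_{x,y}$ form an admissible pair.*

*Proof.* For $E=1$, this follows from $o\le2n-1$ and (2). Let $E\ge2$ and $\ell=o-1$.

Let $z_1,\dots,z_N$ be the distinct endpoints of the arms with $x_a\ne y_a$. After an affine change of variable, $z_1=0$ and $z_2=1$. The field $\mathbb F=\mathbb Q(z_1,\dots,z_N)$ then has transcendence degree $t\le2n-2$.

Put $w_j=x^j-y^j\in\mathbb F^n$, and let $d$ be the rank of $w_1,\dots,w_\ell$. We have $Uw_j=0$ for $j\le\ell$ and $Uw_o=v\neq0$, so $w_o$ lies outside their span. The conditions $Uw_j=0$ for $j\le\ell$ and $Uw_o\in\mathbb R\bar v$ are $Ed+E-1$ independent linear equations over $\mathbb F(\bar v)$. Hence
$$\Gamma(U,v)\ge E(d+1)-1-t.\tag{3}$$
If $d=\ell$, we are done.

Assume now that $d<\ell$. Consider the algebra
$$A=\{p\in\mathbb F[\theta]:p(x_a)=p(y_a)\text{ for all }a\}.$$
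Let $H\subseteq\{1,\dots,\ell\}$ be the set of degrees in this range that are attained in $A$. Then $|H|=\ell-d\ge1$.

*First estimate: $2d\ge\ell$.* The functional $\sigma_{x,y}$ annihilates $A$ but no polynomial of degree $o$. Since $A$ is closed under multiplication, $H$ and $o-H$ are disjoint subsets of $\{1,\dots,\ell\}$. Thus $2(\ell-d)\le\ell$.

*Second estimate: $t\le n-1+(2d-\ell)$.* View vectors $\omega\in\mathbb F^N$ as measures on the $z_i$. The order of $\omega\ne0$ is the least $j$ with $\sum_i\omega_iz_i^j\ne0$. The dimension of any subspace equals the number of distinct orders it contains.

Let $D$ be spanned by the measures $\delta_{x_a}-\delta_{y_a}$, and let $g=\dim D\le n$. A basis chosen among these generators must cover every $z_i$, so $N\le2g$. Let $D_0\subseteq D$ consist of the measures that annihilate all polynomials of degree at most $\ell$. It has dimension $g-d$, which is positive because $w_1,\dots,w_o$ have rank $d+1$. Its orders form a set $G$ of $g-d$ integers, all exceeding $\ell$.

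Let $\omega\in D_0$ have order $k$, and let $p\in A$ have degree $h\in H$. The measure $p'\omega$ then has order $k-h+1\ge2$. Let $B$ be the span of all these measures. The elementary bound on difference sets of integers gives
$$\dim B\ge|G-H|\ge|G|+|H|-1=g+\ell-2d-1 .$$

We now exhibit $t+2$ independent vectors orthogonal to $B$. The vectors $\mathbf 1$ and $z=(z_i)_i$ are orthogonal to $B$ because its generators have order at least $2$. Next, let $\partial$ be a derivation of $\mathbb F$, and let $p^\partial$ be obtained by applying $\partial$ to the coefficients of $p$. Differentiating the identities $p(x_a)=p(y_a)$ shows that the vector
$$\big(p^\partial(z_i)+p'(z_i)\,\partial z_i\big)_i$$
is orthogonal to $D$. Every $\omega\in D_0$ annihilates $p^\partial$, whose degree is at most $\ell$. Hence $\partial z$ is orthogonal to $p'\omega$, and thus to $B$.

In characteristic zero, the vectors $\partial z$ form an $\mathbb F$-space of dimension $t$. Their first two coordinates vanish, so this space meets the span of $\mathbf 1$ and $z$ only in zero. It follows that
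$$t+2\le N-\dim B\le g+2d-\ell+1,$$
which proves the second estimate.

*Conclusion.* Insert the second estimate into (3). Since $2d-\ell\ge0$ and $E\ge2$,
$$\Gamma\ge E(d+1)-n-\frac E2(2d-\ell)=\frac{E(o+1)}2-n.$$
Therefore $Eo-2n+1\le2\Gamma-(E-1)\le\Gamma$. ∎

**Lemma 10.** *Let $\sigma$ be a limit of $U$ with order $o$, leading vector $v$ and base point $(x,y)$.*

1. *The pair $(o,v)$ is admissible.*
2. *If all coordinates of $x$ and $y$ equal $z$, then $(j,\sigma((\theta-z)^j))$ is admissible whenever this vector is nonzero.*
3. *If $E(o-1)=2n-2$, then $\sigma_{x',y'}$ has order $o$ for some $x'\neq y'$.*

*Proof.* We use induction on $n$. Write $\sigma=\lim c_i\sigma_i$ with $\sigma_i=\sigma_{x^i,y^i}$.

*Case 1: $x\ne y$.* By (1), $\sigma$ is a positive multiple of $\sigma_{x,y}$. Lemma 9 gives part 1, and part 3 is immediate.

*Case 2: $x=y$, and this vector is not constant.* This case does not occur for $n=1$. Group the arms by their value in $x$, so that each group has fewer than $n$ arms. Smooth cutoffs show that the contribution of each group to $c_i\sigma_i$ converges, either to zero or to a limit of the corresponding submatrix.

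Let $S_1,\dots,S_q$ be the groups with nonzero contribution, with sizes $n_k$ and values $z_k$. By Lemma 7(2), the $k$-th contribution has the form
$$f\mapsto\sum_{j=1}^{h_k}v_{k,j}\,\frac{f^{(j)}(z_k)}{j!},\qquad v_k:=v_{k,h_k}\ne0 .$$
By the induction hypothesis for part 2, the pair $(h_k,v_k)$ is admissible for $U_{S_k}$.

We claim the stronger bound
$$\Gamma(U,v)\ge Eo-2n+2.\tag{4}$$
This proves part 1. It also shows that the hypothesis of part 3 cannot hold in this case, since it would give $\Gamma\ge E$.

Put $\psi=\prod_k(\theta-z_k)^{h_k-1}$ and $s=o-1-\deg\psi$. If $s<0$, then (2) gives
$$Eo\le\sum_kE(h_k-1)\le2n-2,$$
and (4) is trivial.

Let $s\ge0$. For a polynomial $R$, apply $\sigma$ to a primitive of $R\psi$. Only the highest derivative at each $z_k$ survives. The result is $\sum_kR(z_k)u_k$, where $u_k$ is a nonzero multiple of $v_k$ that does not depend on $R$. The primitive has degree $\deg R+o-s$, so after a common rescaling of the $u_k$,
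$$\sum_kz_k^ju_k=0\quad(0\le j<s),\qquad\sum_kz_k^su_k=\bar v .$$
By Vandermonde's determinant, $q\ge s+1$. Up to another common rescaling, these relations are invariant under affine changes of the $z_k$. We may therefore assume that $z_1=0$ and, if $q\ge2$, that $z_2=1$.

The relations determine $u_1,\dots,u_{s+1}$ rationally from $\bar v$, the $z_k$ and the remaining $u_k$. Writing $u=(u_k)_k$, we obtain
$$\operatorname{td}(u\mid\bar v)\le\max(q-2,0)+E(q-s-1).$$
Each $\bar v_k$ is a rational function of $u$, so
$$\operatorname{td}(U\mid u)\le En-\sum_k\Gamma(U_{S_k},v_k).$$
Combining these two bounds with the admissibility of the pairs $(h_k,v_k)$ gives
$$\begin{aligned}\Gamma(U,v)&\ge\sum_k(Eh_k-2n_k+1)-\max(q-2,0)-E(q-s-1)\\&=Eo-2\sum_kn_k+\min(q,2).\end{aligned}$$
If $q\ge2$, this implies (4) directly. If $q=1$, it implies (4) because $n_1\le n-1$.

*Case 3: all coordinates equal $z$.* Let $[b_i,b_i+w_i]$ be the smallest interval containing the coordinates of $x^i$ and $y^i$. Then $b_i\to z$ and $w_i\to0$, and $w_i>0$ for large $i$. Map this interval affinely onto $[0,1]$ and call the resulting functional $\tilde\sigma_i$.

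Along a subsequence, $\tilde\sigma_i/\|\tilde\sigma_i\|$ converges to a limit $\tilde\sigma$, of some order $\tilde o$. Its base point has both $0$ and $1$ among its coordinates, so it falls under Case 1 or Case 2. For every $j$,
$$c_iw_i^j\,\tilde\sigma_i(\theta^j)=c_i\,\sigma_i\big((\theta-b_i)^j\big)\longrightarrow v_j:=\sigma\big((\theta-z)^j\big).$$

Suppose that $v_j\ne0$. For $j'<j$ we have $|\tilde\sigma_i(\theta^{j'})|/|\tilde\sigma_i(\theta^j)|=O(w_i^{j-j'})\to0$, so $\tilde o\ge j$. There are two possibilities.

- If $\tilde o=j$, the leading vector of $\tilde\sigma$ is parallel to $v_j$, so $(j,v_j)$ is admissible.
- If $\tilde o>j$, then $Ej\le E(\tilde o-1)\le2n-2$, and $(j,v_j)$ is admissible by (2).

This proves part 2, and part 1 follows because $v=v_o$. Finally, if $E(o-1)=2n-2$, then $\tilde o=o$ by (2), and part 3 follows from the same statement for $\tilde\sigma$. ∎

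**Lemma 11.** *Suppose that every limit of $U$ has order at most $r$. Then, on any compact interval $J$,*
$$\max_{j\le r}|\sigma_{x,y}(\theta^j)|\ \ge\ c\,\|\sigma_{x,y}\|\ \ge\ c'\,\|x-y\|_\infty^r\qquad(x,y\in J^n).$$

*Proof.* If the first inequality failed, Lemma 7(2) would produce a limit of order greater than $r$.

For the second, we may take $J=[0,1]$ and $x\ne y$, and we use induction on $n$ with $r$ fixed. Let $[b,b+w]$ be the smallest interval containing all coordinates. Rescale it to $[0,1]$, obtaining $\tilde x$, $\tilde y$ and $\tilde\sigma$. By the first inequality and Lemma 7(1),
$$\|\tilde\sigma\|\le C\max_{j\le r}w^{-j}\big|\sigma_{x,y}\big((\theta-b)^j\big)\big|\le C'w^{-r}\|\sigma_{x,y}\|.$$
Also $\|\tilde x-\tilde y\|_\infty^r=w^{-r}\|x-y\|^r_\infty$. It therefore suffices to treat $w=1$.

If $\|x-y\|_\infty\ge1/(2n)$, as is always the case for $n=1$, the claim follows from (1) and compactness. Otherwise, the $2n$ coordinates leave an empty interval of length at least $1/(2n-1)$, and no arm has endpoints on both sides of it. This splits the arms into two nonempty groups. Apply Lemma 7(3) and the induction hypothesis to a group containing an arm that attains $\|x-y\|_\infty$. ∎

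*Proof of Theorem 2.* Let $n=|S|$. If $n\le E$, then $\pi_S$ has full column rank, and the first moment suffices. Otherwise, Lemma 10(1) and (2) show that every limit of $\pi_S$ has order at most $\lfloor(2n-2)/E\rfloor+1=r_n$. Lemma 11 concludes the proof. ∎

### Algorithm Analysis

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990). For the empirical distribution function $\hat F$ of $N$ independent draws from $F$,
$$\mathbb P\big(\|\hat F-F\|_\infty>\epsilon\big)\le2e^{-2N\epsilon^2}.\tag{5}$$

*Proof of Theorem 3.* By (5), the probability that $\mu\notin\mathcal C_i$ for some $i$ is at most $\sum_i\delta/(2i^2)<\delta$. Outside this event the recommendation is correct. Almost sure termination follows from the bound on $\mathbb E_\mu[\tau_\delta]$ with $m=K$, which we now prove for every $m$.

Let $\mu\in\mathcal M_m$ have gap $\Delta$ and best arm $a^*$. We first show that every $\lambda\in I^K$ for which $a^*$ is not optimal satisfies
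$$\max_e\|F_e^\mu-F_e^\lambda\|_\infty\ge\rho:=c\,\Delta^{r_m}.\tag{6}$$
By Lemma 8, it suffices to bound $\|\sigma^\pi_{\mu,\lambda}\|$ from below. If $\|\mu-\lambda\|_\infty\ge\gamma/(3m)$, then Theorem 2 with $S=[K]$ bounds it by a positive constant, which is enough.

Otherwise, note that $(\mu_{a^*}-\gamma,\mu_{a^*})$ contains an open interval of length $\gamma/m$ that is free of coordinates of $\mu$. Let $S$ be the set of arms above it, so that $a^*\in S$ and $|S|\le m$. The middle third of this interval separates $S$ from its complement in both models.

Some arm $a$ has $\lambda_a>\lambda_{a^*}$, and it must belong to $S$. Since $\mu_{a^*}-\mu_a\ge\Delta$, we get $\|\mu_S-\lambda_S\|_\infty\ge\Delta/2$. Lemma 7(3), Theorem 2 and $r_{|S|}\le r_m$ now give (6).

Let $i_0$ be the least index such that $\epsilon_i\le\rho/3$ for all $i\ge i_0$. Then
$$2^{i_0}\le C\rho^{-2}\big(\log(1/\delta)+\log\log(3+1/\rho)\big).$$
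Suppose that $i\ge i_0$ and $\max_e\|\hat F_{e,i}-F_e^\mu\|_\infty\le\rho/3$. Every $\lambda\in\mathcal C_i$ then has $\max_e\|F_e^\mu-F_e^\lambda\|_\infty\le2\rho/3$. By (6), the arm $a^*$ is optimal for all such $\lambda$, so the strategy stops by the end of phase $i$. Phase $i+1$ costs $E2^i$ queries, so (5) gives
$$\mathbb E_\mu[\tau_\delta]\le E2^{i_0}+\sum_{i\ge i_0}E2^i\cdot2E\,e^{-2^{i+1}\rho^2/9}\le E2^{i_0}+C\rho^{-2}.$$
Substituting the value of $\rho$ proves the theorem. ∎

*Proof of Proposition 5.* Here $r_4=4$. Theorems 1(2), 2 and 3 give $\kappa_4=8$ almost everywhere on an open set, and Theorem 1(1) gives $\kappa_4\ge6$ almost everywhere.

Let $\pi^0$ have rows proportional to $(3,1,6,3)$ and $(4,2,9,3)$. Its kernel consists of the vectors $w=(3s,\,3t,\,-s-t,\,t-s)$. With $g=(2,2,-9,-9)$, every nonzero $w$ in the kernel satisfies
$$\sum_ag_aw_a^2=0,\qquad\sum_ag_aw_a^4=144(s^4+t^4)-108s^2t^2>0 .$$
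The coordinatewise squares of the kernel vectors span a three-dimensional space, and its annihilator varies continuously with the matrix. Every $\pi$ near $\pi^0$ therefore has a vector $g$ with the same two properties. By polarization, $\sum_ag_aw_aw'_a=0$ for all $w,w'\in\ker\pi$.

Suppose that $x=z+h$ and $y=z-h$, with $z,h\in\mathbb R^4$, share their first three moments for both mediators. Then the coordinatewise products $h$, $hz$ and $h(3z^2+h^2)$ lie in $\ker\pi$. Hence
$$0=\sum_ag_a\Big(h_a\cdot h_a(3z_a^2+h_a^2)-3(h_az_a)^2\Big)=\sum_ag_ah_a^4,$$
which forces $h=0$. So no $\sigma_{x,y}$ with $x\ne y$ has order $4$.

By parts 1 and 3 of Lemma 10, for almost every $\pi$ near $\pi^0$ all limits have order at most $3$. Lemma 11 then gives the inequality of Theorem 2 with $3$ in place of $r_4$. The proof of Theorem 3 applies unchanged and yields $\kappa_4\le6$. ∎
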